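\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\qed}{\mbox{}\hfill$\Box$\vspace{1ex}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Infinite divisibility of maxima of triangular arrays of gamma variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ i.i.d.\ gamma variables with shape parameter $\alpha$. For fixed
$k$ and all sufficiently large $n$, we show that the $k$-th largest of them
is infinitely divisible if and only if $\alpha\le\alpha_{k,n}$, where
$k(\alpha_{k,n}-1)=q_*+(\kappa_k+o(1))/\log^2 n$. The constants
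$q_*\in(4,5)$ and $\kappa_k>0$ are identified. For every $n\ge2$, it is a
generalized gamma convolution if and only if $\alpha\le1$.

As a consequence, the ranked coordinates of an exchangeable Dirichlet vector
with $n\ge2$ are distributed as means of Dirichlet processes of the same
total mass if and only if $\alpha\le1$.
\end{abstract}

\section{Introduction}

Let $T_1,T_2,\ldots$ be i.i.d.\ unit exponential variables. By the
representation of \citet{renyi}, the $k$-th largest of $T_1,\ldots,T_n$ is
distributed as
\begin{equation}\label{renyi}
\frac{T_k}{k}+\frac{T_{k+1}}{k+1}+\cdots+\frac{T_n}{n}.
\end{equation}
Hence it is infinitely divisible, in the usual sense of convolution, and so
is the Gumbel law.

Now let $Y_{1n},\ldots,Y_{nn}$ be i.i.d.\ Gamma$(\alpha_n,1)$ variables. Let
$M_{k,n}$ be the $k$-th largest, and put $M_n=M_{1,n}$. \citet{bdm} obtained
Gumbel limits for $M_n$ in regimes ranging from $\alpha_n\to0$ with
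$n\alpha_n\to\infty$ to $\alpha_n/\log n\to\infty$. When
$n\alpha_n\to\theta\in(0,\infty)$, they found the limit
$$F_\theta(x)=\exp\Big(-\theta\int_x^\infty \frac{e^{-u}}u\,du\Big),\qquad x>0.$$
For fixed shape, the norming constants were refined by \citet{gasull}.

Infinite divisibility of the classical limit laws is understood:
\citet{bosch} settled the last open case, that of the Fr\'echet laws. The
main general tool for positive variables is the theory of generalized gamma
convolutions (GGC) in \citet{bondesson}. These are the weak limits of sums of
independent gamma variables, and they are infinitely divisible.

We ask when $M_{k,n}$ itself is infinitely divisible. We have found no earlier
treatment of this question for $\alpha_n\ne1$. The answer involves the least
$q=q_*\ge0$ for which the incomplete gamma function $\Gamma(q+1,\cdot)$ has a
zero in the closed right half-plane. We prove that $4<q_*<5$. Numerically
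$q_*\approx4.545$, but this value is not used.

Section~\ref{sec:gamma} deals with $M_{k,n}$. Theorem~\ref{thm:ggc} shows
that, for $n\ge2$, it is a GGC exactly when $\alpha_n\le1$. The sufficiency is
a short deduction from a closure theorem of Bondesson. The necessity shows
that the GGC property can give nothing more. Our main result is
Theorem~\ref{thm:main}. For fixed $k$ and large $n$, it says that infinite
divisibility holds up to a single critical shape and fails beyond it. The
critical shape tends to $1+q_*/k$ from above, at the rate $1/\log^2n$. The
proof does not give an explicit bound on how large $n$ must be.

For example, if $\alpha_n\to\infty$, then $M_n$ is eventually not infinitely
divisible, although the Gumbel law is. If $\alpha_n=2$ and $n$ is large, the
four largest observations are infinitely divisible and the fifth is not. If
$\alpha_n$ is a fixed integer $m$, then $M_n$ is the time needed to collect
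$m$ complete sets of $n$ coupons arriving in independent unit Poisson streams
\citep[cf.][]{holst}. For large $n$, this time is infinitely divisible if and
only if $m\le5$.

The restriction on the shape comes from zeros of the Laplace transform. Most
of the work is in the converse, where the L\'evy density must be shown to be
positive at all jump sizes. It has different limits on the scales $1/n$, $1$
and $\log n$, and the first of these is the hardest.

In Section~\ref{sec:dir} we apply Theorem~\ref{thm:ggc} to the ranked
coordinates of Dirichlet vectors and to two non-Gumbel limits of \citet{bdm}.

\section{Infinite divisibility of maxima of Gamma random variables}
\label{sec:gamma}

We write $\alpha$ for $\alpha_n$, and put
$$p=\alpha-1,\qquad q=kp,\qquad N=n-k.$$
Let $f$ and $F$ be the Gamma$(\alpha,1)$ density and distribution function,
continued to $|\arg x|<\pi$. Let $B_c$ be a Beta$(1,c)$ variable, with
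$B_0=1$. For $p\ge0$ we shall use the entire function
\begin{equation}\label{w}
w(x)=w_\alpha(x)=\frac{F(x)}{f(x)}=\sum_{j\ge1}\frac{x^j}{(\alpha)_j}
=Ee^{xB_p}-1=\frac x\alpha\, Ee^{xB_\alpha},
\end{equation}
where $(\alpha)_j$ is the rising factorial. For $q>-1$ and $|\arg\zeta|<\pi$,
put
$$P_q(\zeta)=e^\zeta\,\Gamma(q+1,\zeta)=\int_0^\infty e^{-t}(\zeta+t)^q\,dt .$$
We have $P_q(0)=\Gamma(q+1)$ and $P_q'=P_q-\zeta^q$, so all zeros are simple.
As $\zeta\to\infty$, we have $P_q\sim\zeta^q$ and $\zeta P_q'/P_q\to q$,
uniformly for $|\arg\zeta|\le\pi$ and bounded $q$.

The density of $M_{k,n}$ is proportional to $f(1-F)^{k-1}F^N$. Therefore
\begin{equation}\label{L}
Ee^{-sM_{k,n}}=\frac{L(k+s)}{L(k)},\qquad
L(z)=\int_0^\infty e^{-zx}a(x)F(x)^N dx,\qquad a(x)=x^pP_p(x)^{k-1}.
\end{equation}
Rotating the path by $\pm\pi/4$ continues $L$ to $|\arg z|<3\pi/4$. We put
$\eta=-L'/L$. We begin with some elementary facts about $P_q$.

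\begin{lemma}\label{lem:P}
(a) For $q>-1$, the function $P_q$ has finitely many zeros
$\zeta_1,\ldots,\zeta_l$ (counted in the whole plane if $q$ is an integer).
Further, $|q-l|<1$, and for some probability measure $\nu$ on $(0,\infty)$,
\begin{equation}\label{Prep}
\frac{P_q'(\zeta)}{P_q(\zeta)}=\sum_{j=1}^l\frac1{\zeta-\zeta_j}
+(q-l)\int\frac{\nu(dt)}{\zeta+t}.
\end{equation}
(b) There is $q_*\in(4,5)$ such that $P_q$ has no zero in $\Re\zeta\ge0$ if
$0\le q<q_*$, and has a zero in $\Re\zeta>0$ if $q>q_*$. The only zeros of
$P_{q_*}$ in $\Re\zeta\ge0$ are a pair $\pm i\omega_*$, with $\omega_*>0$. The
branch of zeros $\zeta(q)$ through $i\omega_*$ satisfies
$s_*:=\Re\zeta'(q_*)>0$.
\end{lemma}

\pf (a) For integer $q$, $P_q$ is a polynomial of degree $q$. Otherwise,
$$P_q(-t+i0)=e^{-t}\Big(\Gamma(q+1)+e^{i\pi q}\int_0^t s^qe^sds\Big)$$
never vanishes. Its argument $\varphi(t)$ moves monotonically from $0$ to
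$\pi\eps$ for some $|\eps|<1$. So there are finitely many zeros, and Cauchy's
formula on a keyhole contour gives \eqref{Prep} with $d\varphi/\pi$ in place
of $(q-l)\nu$. Letting $\zeta\to\infty$ gives $\eps=q-l$.

(b) If $0<q\le2$, then $\Im P_q(\zeta)>0$ for $0<\arg\zeta\le\pi/2$. So there
are no zeros in $\Re\zeta\ge0$ for $0\le q\le2$.

Let $q\ge2$. In this proof only, let $F$ and $w$ have shape $b=q+1\ge3$. The
zeros are then the solutions of $F(\zeta)=1$. Since $B_q$ has a strictly
decreasing density, $\Im w(i\omega)=E\sin(\omega B_q)>0$ for $\omega>0$. Thus
$\log|F(i\omega)|$, whose derivative is $\Im w/|w|^2$, is strictly increasing.
Hence there is at most one zero $i\omega$ with $\omega>0$.

By \eqref{w} and $\operatorname{Var}B_b\le(b+1)^{-2}$,
$$1-\frac{\omega^2}{2(b+1)^2}\le\frac{\Gamma(b+1)}{\omega^b}\,|F(i\omega)|\le1 .$$
Also $(b/e)^b\le\Gamma(b+1)\le\frac34\big(\frac{b+1}2\big)^b$ for $b\ge3$. So a
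zero $i\omega$ has $b/e\le\omega<(b+1)/2$. At such a zero, implicit
differentiation of $\zeta^{b-1}e^{-\zeta}w(\zeta)=\Gamma(b)$ gives
$$\Re\frac{d\zeta}{dq}=\frac\pi2\Im w
+\Big(\frac{\Gamma'(b)}{\Gamma(b)}-\log\omega\Big)\Re w-\partial_b\Re w .$$
The bracket is at most $\log(b/\omega)\le1$. In the series \eqref{w} at
$i\omega$, each term is at most half the preceding one in modulus. With
$\tau=\omega/b$, alternating series estimates give
$$\Im w\ge\tfrac34\tau,\qquad -\tfrac12\tau\le\Re w\le0,\qquad
\partial_b\Re w\le\tfrac12\tau\big(\tfrac1b+\tfrac1{b+1}\big)\le\tfrac7{24}\tau .$$
Hence $\Re\, d\zeta/dq\ge(3\pi/8-19/24)\tau>0$.

For bounded $q\ge0$, the zeros stay away from $0$ and $\infty$. As $q$
increases, they can cross the imaginary axis only from left to right. So a
zero in $\Re\zeta\ge0$ for one value of $q$ forces a zero in $\Re\zeta>0$ for
all larger values.

It remains to locate the first such value. The Hurwitz determinants of $P_4$
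are $4,24,192,4608$, so all its zeros have negative real part. The third
Hurwitz determinant of $P_5$ is $0$, while
$\Im P_5(i\omega)=\omega(\omega^4-20\omega^2+120)\ne0$ for $\omega\ne0$. So
$P_5$ has a zero with positive real part. \qed

A law is a GGC if and only if its Laplace transform has the form
\begin{equation}\label{ggc}
\phi(s)=\exp\Big(-d_0s-\int_{(0,\infty)}\log(1+s/t)\,U(dt)\Big),
\end{equation}
with drift $d_0\ge0$ and a measure $U$, called the Thorin measure. The class
is closed under convolution, weak limits, translations within $[0,\infty)$,
and tilting by $e^{-cx}$ with $c\ge0$. We also use the following result of
\citet[Theorem 6.2.4]{bondesson}, as stated in
\citet[Proposition 6]{behme}: if $h$ is a GGC density, $c\ge0$ and
$x^{-c}h(x)$ is integrable, then $x^{-c}h(x)$ is proportional to a GGC
density. Translating by $t>0$ and back, the same holds for $(x+t)^{-c}h(x)$.

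\begin{theorem}\label{thm:ggc}
Assume that $n\ge2$ and $1\le k\le n$. Then $M_{k,n}$ is a GGC if and only if
$\alpha\le1$. In that case the drift is $0$ and the Thorin measure has total
mass $(n-k+1)\alpha$.
\end{theorem}

\pf The Laplace transform $\phi$ of $M_{k,n}$ satisfies
$\phi(s)\sim Cs^{-(N+1)\alpha}$ as $s\to\infty$. This gives the drift and the
mass whenever \eqref{ggc} holds.

The case $\alpha=1$ is \eqref{renyi}. Let $\alpha<1$, and suppose that $F^N$ is
the distribution function of a GGC, as it is for $N=0$. Then
$$e^{-kx}F(x)^N=\int_{[0,x]}e^{-k(x-t)}e^{-kt}\,dF^N(t)$$
is proportional to a GGC density, and hence so is $x^pe^{-kx}F(x)^N$. Taking
$k=1$, we see by induction that the supposition holds for all $N$.

Next, $l=0$ in \eqref{Prep} for $P_p$, so
$$P_p(x)=P_p(1)\exp\Big(p\int\log\frac{x+t}{1+t}\,\nu(dt)\Big).$$
Rounding $t$ upwards shows that $P_p^{k-1}$ is a bounded pointwise limit of
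finite products of functions $C(x+t)^{-c}$. Thus $e^{-kx}a(x)F(x)^N$ is
proportional to a GGC density.

Now let $\alpha>1$ and suppose that \eqref{ggc} holds. Expanding $F^N$ in
powers of $1-F$ gives
$$\phi(s)=\sum_{j=k}^nC_j\int_0^\infty e^{-(s+j)x}x^pP_p(x)^{j-1}dx,
\qquad C_j\ne0 .$$
By rotation of the path, the $j$-th integral continues to $\Im s>0$. It stays
bounded near each real point other than $-j$, and it is asymptotic to
$\Gamma(jp+1)(s+j)^{-jp-1}$ at $-j$. On the other hand, \eqref{ggc} and
dominated convergence give
$\log|\phi(-j+i\eps)|/\log(1/\eps)\to U\{j\}$ as $\eps\downarrow0$. So the mass
of $U$ is at least $\sum_{j=k}^n(jp+1)>(N+1)\alpha$, a contradiction. \qed

We turn to $\alpha\ge1$. Jumps of size $1/n$ will be governed by the saddle
point of \eqref{L}, which solves $w(x)=N/z$. So we need to invert $w$. Put
$$D=\frac{xw'}w=\frac xw+x-p,\qquad J=D-1,\qquad Q=\frac{D'}D .$$
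Differentiation gives
\begin{align}
D'&=1-J/w, & xD'&=xD-J(D+p),\label{id1}\\
xD''&=(1-D')D-(x/w)D', & xQ'&=1-(1+D+p/D)Q.\label{id2}
\end{align}
For $0<\theta<\pi/2$, let $\rho(\theta)$ be the first $\rho>0$ with
$\Re w(\rho e^{i\theta})=0$. Let $\Omega$ consist of $(0,\infty)$ and the
points $\rho e^{\pm i\theta}$ with $0<\rho<\rho(\theta)$. Let $\mathcal C$ be
the curve $\rho(\theta)e^{i\theta}$, traversed with $\theta$ decreasing. The
next proof uses a first-contact argument of the kind common in the theory of
differential subordinations \citep{miller}.

\begin{lemma}\label{lem:geo}
Assume that $0\le p\le5$. Then $\mathcal C$ is a smooth curve from $0$ to
$\infty$ in the strip $0<\Im x<3\pi/2$, and $w$ maps $\Omega$ conformally onto
the right half-plane. On $\overline\Omega$ we have $w'\ne0$, $\Re D\ge1$,
$\Re Q\ge0$ and, if $p>0$,
$$|Q|\le c_p:=\frac{p+10}{p(p+3.8)}.$$
\end{lemma}

\pf Write $x=u+iv=\rho e^{i\theta}$. We first bound the height. For $v=3\pi/2$,
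$$\Re w_6(x)=-1+\sum_{j\ge0}e_ju^j,\qquad
e_j=\frac{E[B_5^j\cos vB_5]}{j!}
=\sum_{r\ge0}(-1)^r\binom{2r+j}{j}\frac{v^{2r}}{(6)_{2r+j}} .$$
Five terms of these alternating series give $e_0<0.61$, $e_1<0.04$ and
$e_2<-0.002$. Since $(t-\frac13)\cos vt\le0$ on $[0,1]$, we have
$(j+1)e_{j+1}\le e_j/3$. So $e_j<0$ for $j\ge2$, and for $u\ge0$,
$$\Re w_6(x)\le-0.39+0.04u-0.002u^2<0 .$$
For $\alpha<6$, the series \eqref{w} shows that $w_6(x)=Ew_\alpha(xB)$, where
$B$ is Beta$(\alpha,6-\alpha)$. So, for every $\alpha\in[1,6]$, $\Re w_\alpha$
is negative somewhere on the segment $[0,x]$. Thus
$\rho(\theta)\sin\theta<3\pi/2$.

Fix $\theta$, and note that $\rho\,\partial_\rho=x\,d/dx$. We claim that
\begin{equation}\label{three}
\Im D>0,\qquad\Re Q>0,\qquad\Im D'>0\qquad\text{for }0<\rho\le\rho(\theta).
\end{equation}
This holds for small $\rho$, since
$D=1+x\,EB_\alpha+x^2\operatorname{Var}B_\alpha+O(x^3)$. Suppose that it holds
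on $(0,\rho_1)$, where $\rho_1\le\rho(\theta)$.

As $\rho\,\partial_\rho\log w=D$, the argument of $w$ increases from $\theta$,
and it does not exceed $\pi/2$. By \eqref{id1}, $\Im(J/w)<0<\Im J$. Hence
$0<\arg J<\arg w$, and so $\Re D\ge1$. It follows that $|w|\ge|x|/\alpha$, so
all our functions are analytic at $\rho_1$. If $\Re(D+p/D)\ge g_0\ge0$ on the
segment, then \eqref{id2} gives
$\rho\,\partial_\rho|Q|\le1-(1+g_0)|Q|$, whence
\begin{equation}\label{Qbd}
|Q|\le1/(1+g_0).
\end{equation}
In particular $|Q|\le1/2$.

If one of the quantities in \eqref{three} vanishes at $\rho_1$, its derivative
there is at most $0$. We exclude the three possibilities in turn.

If $\Im D=0$, then \eqref{id1} gives $\rho\,\partial_\rho\Im D=vD>0$.

Next, wherever $\Im Q\le0$, \eqref{id2} gives
$\rho\,\partial_\rho\arg Q\ge-\Im D=-\rho\,\partial_\rho\arg w$. So
$\arg Q\ge\theta-\pi/2$ on $(0,\rho_1)$. Hence, if $\Re Q=0$ at $\rho_1$, then
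$Q=it$ with $0\le t\le1/2$. With $y=\Im D$, we have
$$\Im(D+p/D)\ge y-\frac{5y}{1+y^2}>-2,$$
because $y^3+2(y-1)^2>0$. So
$\rho\,\partial_\rho\Re Q=1+t\Im(D+p/D)>0$.

Finally, suppose that $\Im D'=0$. Then $D'=DQ>0$, since both factors have
positive real part. Also $1-D'=J/w>0$, since $J$ and $w$ have positive
imaginary part. As $\Im(x/w)<0$, \eqref{id2} gives
$\rho\,\partial_\rho\Im D'>0$. This proves \eqref{three}.

Since $\partial_\rho\arg w>0$, the function $\rho(\theta)$ is smooth. It tends
to $\infty$ as $\theta\to0$, since $w>0$ on $(0,\infty)$. It tends to $0$ as
$\theta\to\pi/2$, since $\Re w(iv)<0$ for small $v>0$. So $\Re w=0$ on
$\partial\Omega$. Also $w'=wD/x\ne0$ and $|w|\ge|x|/\alpha$ on
$\overline\Omega$. Thus $w$ is a proper local homeomorphism of $\Omega$ to the
half-plane, and hence a conformal bijection.

It remains to show that $|Q|\le c_p$. The function $1/c_p$ is increasing and
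convex. It is less than $2$ at $p=3.65$ and less than $3$ at $p=5$. So we may
assume that $p\ge3.65$. Let $\vartheta=\arg D$, and let
$\vartheta_1\in(0,\pi/2)$ be its maximum on the segment. By \eqref{id1},
$$\rho\,\partial_\rho\vartheta=v-\big(|D|+p/|D|\big)\sin\vartheta
\le v-\lambda\vartheta,\qquad
\lambda=2\sqrt p\,\frac{\sin\vartheta_1}{\vartheta_1}.$$
Hence $\vartheta\le v/(1+\lambda)$, which gives
$\vartheta_1+2\sqrt p\sin\vartheta_1\le3\pi/2$. Considering
$\vartheta_1\le\pi/3$ and $\vartheta_1>\pi/3$ separately, and using
$(7\pi/6)^2<13.5$, we get
$$\Re(D+p/D)\ge2\sqrt p\cos\vartheta_1
\ge g_0:=\min\big\{\sqrt p,\sqrt{4p-13.5}\big\}.$$
Now $1+g_0$ is concave in $p$. It exceeds $2$ at $p=3.65$ and $3$ at $p=5$. So
$1+g_0>1/c_p$, and \eqref{Qbd} completes the proof. \qed

For $\Re\sigma\ge0$, $\sigma\ne0$, let $X(\sigma)\in\overline\Omega$ solve
$w(X)=1/\sigma$. Put $V=1/D(X)$, and from now on write $Q$ for $Q(X)$. Then
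$1/V=(1+\sigma)X-p$ and $Q=(1+\sigma)V-\sigma$. By \eqref{id1} and
\eqref{id2},
\begin{equation}\label{ode}
\sigma\frac{dX}{d\sigma}=-XV=-\frac{1+pV}{1+\sigma},\qquad
\sigma\frac{dV}{d\sigma}=V(1+pV)\Big(V-\frac\sigma{1+\sigma}\Big),
\end{equation}
\begin{equation}\label{odeQ}
\sigma\frac{dQ}{d\sigma}-Q=V(1+pV)Q-V .
\end{equation}
We now show that $X$, the inverse function of $f/F$, is completely monotone.
The integration by parts in the proof is the one behind the criterion of
\citet{polya}.

\begin{lemma}\label{lem:cm}
Assume that $0\le p\le5$. Then
$X(\sigma)=\int_0^\infty e^{-\sigma t}m(t)\,dt/t$ for $\sigma>0$, where $m$ is
continuous and $m(t)\ge(1-e^{-t})/100$.
\end{lemma}

\pf By \eqref{ode},
\begin{equation}\label{Xprime}
-X'(\sigma)=\frac1{\sigma(1+\sigma)}+\frac p{(1+\sigma)^2}
+\frac p{(1+\sigma)^2}\,\frac Q\sigma .
\end{equation}
Since $X(\infty)=0$, it suffices to show that this is the Laplace transform of
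a function $m$ as stated. This is clear for $p=0$.

Let $p>0$, $c=c_p$, and let $h(\omega)$ be the value of $\Re Q$ at
$\sigma=i\omega$. Then $0\le h\le c$, and $\omega h'$ is bounded by
\eqref{odeQ}. By Poisson's formula, $Q/\sigma$ is the Laplace transform of
$$r(t)=\frac2\pi\int_0^\infty h(\omega)\frac{\sin\omega t}\omega\,d\omega
=\frac2\pi\int_0^{2\pi/t}h\,\frac{\sin\omega t}\omega\,d\omega
+\frac2\pi\int_{2\pi/t}^\infty(h-\omega h')\frac{1-\cos\omega t}{t\omega^2}\,d\omega .$$
The same integration by parts shows that the truncated integrals are uniformly
bounded, which justifies the interchange of integrals.

Since $\Re D\ge1$, we have $|V|^2\le y\le1$, where $y=\Re V$. So \eqref{odeQ}
gives
$$\omega h'-h\le c\sqrt{y+p(p+2)y^2}-y\le c(p+1)-1 .$$
Here the middle expression increases in $y$, because $cp>1$. The values
$\operatorname{Si}(\pi)=1.85193\ldots$ and
$\operatorname{Si}(2\pi)=1.41815\ldots$ of the sine integral now give
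\begin{align*}
r(t)&\ge-\tfrac2\pi\big(\operatorname{Si}(\pi)-\operatorname{Si}(2\pi)\big)c
-\big(1-\tfrac2\pi\operatorname{Si}(2\pi)\big)\big(c(p+1)-1\big)\\
&\ge-0.99\big[0.28\,c+0.1\big(c(p+1)-1\big)\big]=-0.99/p .
\end{align*}
By \eqref{Xprime},
$m(t)=1-e^{-t}+pte^{-t}+p\int_0^tse^{-s}r(t-s)\,ds$. Since
$\int_0^tse^{-s}ds\le1-e^{-t}$, the bound follows. \qed

Let $S_\delta=\{z\ne0:|\arg z|\le\pi/2+\delta\}$. In the variable $\log\sigma$,
the equation for $V$ in \eqref{ode} is polynomial with bounded analytic
coefficients on $S_{\pi/6}$, and $|V|\le1$ on $S_0$. By the local existence
theorem, $V$ and $\log X$ extend analytically to some $S_\delta$, with
$|V|\le2$ and with $\delta>0$ independent of $p\in[0,5]$. They are jointly
continuous in $(p,\sigma)$, the identities above persist, and $\sigma X'$ is
bounded.

From now on $k$ is fixed. If $0\le q\le5$ and $k\ge2$, then $p\le5/2<q_*$. Also
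$|\arg X|\le\pi/2+2\delta$. So, by Lemma~\ref{lem:P}, we may choose $\delta$ so
that $a(X)\ne0$ and $Xa'(X)/a(X)$ is bounded on $S_\delta$ for $0\le q\le5$.

\begin{lemma}\label{lem:high}
There are $\delta,R,C>0$ such that, for all large $n$, all $q\in[0,5]$ and all
$z\in S_\delta$ with $|z|\ge R$, we have $L(z)\ne0$ and
$|\eta(z)-X(z/N)|\le C/|z|$.
\end{lemma}

\pf With $X$ and $V$ evaluated at $\sigma=z/N$, define the analytic function
$$A_n(z)=\frac z{2\pi XV}\Big(\frac{L(z)\,e^{zX}}{a(X)F(X)^N}\Big)^2 .$$
We shall show that $A_n(z)\to1$ along every sequence with $n\to\infty$,
$q\in[0,5]$, $|z|\to\infty$ and $\limsup|\arg z|\le\pi/2$.

This suffices. It gives $|A_n-1|\le1/2$ on a region of the stated form, and so
$A_n'/A_n=O(1/|z|)$ on a smaller one, by Cauchy's estimate. The derivative of
$zX-N\log F(X)$ is $X$. Hence \eqref{ode} gives
$A_n'/A_n=2(X-\eta)+O(1/|z|)$.

We use the saddle point method \citep[Chapter 4]{olver} in the following form.
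Let $\lambda_n\to\infty$. Let $\psi_n\to\psi$ and $a_n\to a_\infty$ be
analytic and converge uniformly near $\zeta_0$, where $\psi'(\zeta_0)=0$ and
$\psi''(\zeta_0)a_\infty(\zeta_0)\ne0$. Take a path through $\zeta_0$, with a
tangent there, on which $\Re\psi$ has a strict minimum at $\zeta_0$. Suppose
that the part of the integral below outside any neighbourhood of $\zeta_0$ is
$O(e^{-\lambda_n(\Re\psi(\zeta_0)+\eps)})$ for some $\eps>0$. Then
$$\Big(\int a_ne^{-\lambda_n\psi_n}d\zeta\Big)^2\sim
\frac{2\pi\,a_n(\zeta_n)^2e^{-2\lambda_n\psi_n(\zeta_n)}}{\lambda_n\psi_n''(\zeta_n)},$$
where $\zeta_n\to\zeta_0$ is the critical point of $\psi_n$. Indeed, the
tangent condition makes the path pass from one valley to the opposite one. So
near $\zeta_0$ it can be deformed to the path of steepest descent of $\psi_n$.

When the critical point corresponds to $x=X(\sigma)$, this formula says that
$A_n(z)\to1$. By symmetry and passing to subsequences, assume that $p$
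converges, that $\arg z\to-\theta\in[-\pi/2,0]$, and that $\sigma$ has a finite
or infinite limit.

\emph{Case 1: $\sigma\to0$.} Let $d>0$ solve $N(1-F(d))=|z|$, so that
$d\to\infty$. Put $x=d+\zeta$ and $\lambda_n=|z|$. Then $a(d+\zeta)/a(d)\to1$
and
$$\psi_n(\zeta)=\frac{z\zeta-N\log F(d+\zeta)}{|z|}\to
\psi(\zeta)=e^{-i\theta}\zeta+e^{-\zeta}$$
locally uniformly. The saddle is $\zeta_0=i\theta$. Since $f/F\sim1-F$ at
$+\infty$, we have $X(|\sigma|)-d\to0$. Since $\sigma X'\to-1$ by \eqref{ode},
we get $X(\sigma)-d\to i\theta$, as required.

For $\theta=0$, use the real axis. Otherwise, follow the real axis from $-d$
until it meets the line $\zeta=i\theta+te^{i\theta/2}$, and then follow this
line upwards. The meeting point is negative, so $\Re\psi$ decreases along the
first piece. On the second,
$$\frac d{dt}\Re\psi=\int_0^te^{-s\cos(\theta/2)}\cos\big(s\sin\tfrac\theta2\big)ds
=\cos\tfrac\theta2-e^{-t\cos(\theta/2)}\cos\big(\tfrac\theta2+t\sin\tfrac\theta2\big).$$
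This has the sign of $t$. For $t<0$, use the first expression and
$|t|\sin\frac\theta2\le\theta\le\pi/2$. For $t>0$, use the second and
$\theta/2\le\pi/4$. On the left tail, $\Re\psi_n$ is convex, since $F$ is
log-concave. On the right tail, $N\log F(d+\zeta)/|z|$ is bounded and
$\Re(z\zeta)/|z|$ grows linearly. As $|a(d+\zeta)/a(d)|\le C(1+|\zeta|)^q$, the
tail condition holds.

\emph{Case 2: $\sigma\to\infty$.} By \eqref{w},
$\Gamma(\alpha+1)x^{-\alpha}F(x)$ is entire, equals $1$ at $0$, and is bounded
by $e^{|x|}$. So we can rotate the path to $x=\zeta/\sigma$, $\zeta>0$. After
removing constant factors, the method applies with $\lambda_n=N$,
$\psi=\zeta-\alpha\log\zeta$ and $a_\infty=\zeta^p$. The same bound controls
the tails. The saddle is $\alpha=\lim\sigma X(\sigma)$.

\emph{Case 3: $\sigma\to-i\omega_0$, with $0<\omega_0<\infty$.} Take
$\lambda_n=N$. We need a path on which
$$H(x)=\log|F(x)|-\omega_0\Im x$$
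has a strict maximum at $x_0=X(-i\omega_0)\in\mathcal C$.

For $0<v<3\pi/2$, the function
$u\mapsto\Re w(u+iv)=E[e^{uB_p}\cos vB_p]-1$ is negative for $u<0$. It has at
most two real zeros, counted with multiplicity. This is clear for $p=0$. For
$p>0$, it follows from Rolle's theorem, since with $t_0=\pi/(2v)$,
$$\partial_u\big(e^{-ut_0}\partial_u\Re w\big)
=E\big[B_p(B_p-t_0)e^{u(B_p-t_0)}\cos vB_p\big]<0 .$$
So a horizontal tangent of $\mathcal C$ touches $\mathcal C$ at one point only
and does not cross it. Hence either $\Im x$ increases along all of
$\mathcal C$, or it increases up to a single top point and then decreases.

On $\mathcal C$ we have $F'/F=-i\omega$, where $\omega=1/|w|$ decreases from
$\infty$ to $0$. Thus
$$dH=(\omega-\omega_0)\,d\Im x\ \text{ on }\mathcal C,\qquad
dH=\Re(1/w)\,du\ \text{ on horizontal lines}.$$
If $x_0$ is not beyond the top, follow $\mathcal C$ to the top and then go
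horizontally to the right, where $\Re w<0$. If there is no top, stay on
$\mathcal C$. If $x_0$ is beyond the top, follow $\mathcal C$ until it first
reaches the height of $x_0$, and then go horizontally to the right. On this
line, $\Re w$ is positive before $x_0$ and negative after it.

In each case the path has a tangent at $x_0$, and $H$ increases strictly up to
$x_0$ and then decreases strictly. Far to the right, leave the path along a ray
of direction $e^{i\pi/4}$. On this ray $F$ is as close to $1$ as we please, so
$H$ stays below $H(x_0)$, and $e^{-\sigma x}$ decays exponentially. This gives
the tail condition.

\emph{Case 4: $\sigma$ tends to a point with positive real part.} By the first
three cases, $A_n\to1$ uniformly on the boundary of
$\{\Re z\ge0,\ N^{1/2}\le|z|\le N^2\}$. The maximum principle finishes the
proof. \qed

Next we consider bounded $z$. Let $M$ have distribution function $F^N$, and
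put $\mu=EM$ and $\Delta=M-\mu$. Let $p\ge0$ stay bounded, and let $d$ solve
$N(1-F(d))=1$. Then $d\sim\log n$ and $F(d+t)^N\to\exp(-e^{-t})$. The right
tail of $M-d$ is at most $e^{-(1-p/d)t}$. Since $F^N$ is log-concave, the left
tail eventually has a uniform exponential bound of any prescribed rate. Hence,
with $\gamma$ denoting Euler's constant,
\begin{equation}\label{gumbel}
\mu\sim\log n,\qquad E\Delta^2\to\frac{\pi^2}6,\qquad
Ee^{-z\Delta}\to g(z):=e^{\gamma z}\Gamma(1+z),
\end{equation}
the last locally uniformly in $\Re z>-1$.

\begin{lemma}\label{lem:low}
Uniformly for bounded $p\ge0$ and bounded $z\in S_{\pi/6}$ with
$\Re z\ge-1/2$, as $n\to\infty$,
$$z^{q+1}e^{\mu z}L(z)=g(z)P_q(\mu z)+o\big((1+|\mu z|)^q\big).$$
\end{lemma}

\pf Let $T_0,T_2,\ldots,T_k$ be unit exponentials, independent of each other
and of $M$, and now let $T_1=0$. For $z>0$, we have
$L(z)=E\int_M^\infty e^{-zx}a(x)\,dx$ and $a(x)=E\prod_{j=1}^k(x+T_j)^p$. Thus
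\begin{equation}\label{prod}
z^{q+1}L(z)=E\Big[e^{-zM}\prod_{j=1}^k\big(z(M+T_j)+T_0\big)^p\Big],
\end{equation}
and this continues analytically to the stated region. There
$|\mu z+T_0|\ge|\mu z|/2$, so
$$\Big|\frac{z(M+T_j)+T_0}{\mu z+T_0}-1\Big|\le\frac{2|\Delta+T_j|}\mu .$$
By \eqref{gumbel} and H\"older's inequality, replacing the product by
$(\mu z+T_0)^q$ changes $z^{q+1}e^{\mu z}L(z)$ by $O((1+|\mu z|)^q/\mu)$. What
remains is $Ee^{-z\Delta}\,P_q(\mu z)$. \qed

We now combine the two ranges of $z$, and show that zeros are the only
obstruction.

\begin{proposition}\label{prop:zero}
If $M_{k,n}$ is infinitely divisible, then $L$ has no zero in $\Re z>0$. For
all large $n$, the converse holds for every $q\in[0,5]$.
\end{proposition}

\pf The L\'evy--Khintchine formula extends to every strip in which the Laplace
transform converges \citep[Theorem 25.17]{sato}. By \eqref{L}, this gives the
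first statement.

Suppose that the converse fails along a sequence $n\to\infty$ with
$q\to\bar q$. Take $R$ from Lemma~\ref{lem:high}. Choose $\delta$ so small that
this lemma holds on $S_{3\delta}$, that Lemma~\ref{lem:low} applies on
$S_{3\delta}\cap\{|z|\le2R\}$, and that $P_{\bar q}$ has no zero in
$S_{3\delta}$ with negative real part.

Since $L$ has no zero in $\Re z>0$, Lemmas~\ref{lem:P} and~\ref{lem:low} and
Hurwitz's theorem give $\bar q\le q_*$. If $\bar q<q_*$, then $L$ has no zero
in $S_{3\delta}$. If $\bar q=q_*$, it has exactly two,
$z_\pm=(\pm i\omega_*+o(1))/\mu$, and $\Re z_\pm\le0$.

Consider $z\in S_{2\delta}$ with $\mu z$ bounded away from $\pm i\omega_*$. For
$|z|\le R$, Lemma~\ref{lem:low} and Cauchy's estimate give
\begin{equation}\label{etalow}
\eta(z)-\mu=\frac{q+1}z-\mu\frac{P_q'(\mu z)}{P_q(\mu z)}-\frac{g'(z)}{g(z)}
+o\Big(\frac1{|z|}\Big).
\end{equation}
For $|z|\ge R$, Lemma~\ref{lem:high} and the boundedness of $\sigma X'$ give
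$\eta(z)-\eta(R)=O(\log(2+|z|))$. So, in both ranges,
\begin{equation}\label{dom}
|\eta(z)-\mu|\le C\big(|z|^{-1}+\log(2+|z|)\big).
\end{equation}

Let $\mathcal H_\varrho$ be the boundary of
$S_\delta\cap\{|\zeta|\ge\varrho\}$, oriented upwards. For fixed $n$, we have
$\eta=O(1/|z|)$ at both $0$ and $\infty$. By Laplace inversion, $\eta$ is the
Laplace transform of the bounded real function
\begin{equation}\label{K}
K_n(x)=\frac1{2\pi i}\int_{\mathcal H_\varrho}e^\zeta\,\frac{\eta(\zeta/x)}x\,d\zeta,
\qquad x>0 .
\end{equation}
Here $\varrho>x|z_\pm|$ if the zeros are present, and $\varrho>0$ is arbitrary
otherwise. Subtracting $\mu$ from $\eta$ does not change the integral.

If $K_n\ge0$, then \eqref{L} shows that $M_{k,n}$ is infinitely divisible, with
L\'evy density $e^{-kx}K_n(x)/x$. So there are $x_n$ with $K_n(x_n)<0$. Along a
subsequence, one of four cases occurs.

If $x_n\to0$, take $\varrho=1$. Lemmas~\ref{lem:high} and~\ref{lem:cm} give
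$$K_n(x_n)=\frac{m(Nx_n)}{x_n}+O(1)\ge\frac{\min\{N,1/x_n\}}{200}+O(1)\to\infty .$$

Suppose that $x_n\to x\in(0,\infty)$. By \eqref{etalow}, \eqref{dom} and
Vitali's theorem,
$$\eta(z)-\mu\to\frac1z-\frac{g'(z)}{g(z)}
=\frac1z+\sum_{j\ge1}\Big(\frac1{z+j}-\frac1j\Big)$$
locally uniformly on $S_\delta$. Dominated convergence gives
$K_n(x_n)\to1/(1-e^{-x})>0$.

If $x_n\to\infty$ and $x_n/\mu\to y\in[0,\infty)$, take $\varrho=1+y\omega_*$.
Use \eqref{etalow}, \eqref{dom}, and \eqref{Prep} for $P_{\bar q}$. Since all
$\Re\zeta_j\le0$, we get
$$K_n(x_n)\to\bar q+1-\sum_{j=1}^le^{\zeta_jy}-(\bar q-l)\int e^{-ty}\nu(dt)
\ge\bar q+1-\max\{\bar q,l\}>0 .$$

If $x_n/\mu\to\infty$, move the contour in \eqref{K} to $\mathcal H_1$. By
\eqref{etalow} and \eqref{dom}, the new integral tends to $\bar q+1$. When
$\bar q=q_*$, we also collect the residues $-e^{z_+x_n}-e^{z_-x_n}\ge-2$. Since
$q_*>4$, in either case $\liminf K_n(x_n)\ge1$.

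Each case contradicts $K_n(x_n)<0$. \qed

It remains to follow the zero near $i\omega_*/\mu$ as the shape varies, and to
deal with unbounded shapes.

\begin{theorem}\label{thm:main}
Fix $k\ge1$. There are an integer $n_0$ and numbers $\alpha_{k,n}$ such that,
for all $n\ge n_0$ and all $\alpha>0$, the variable $M_{k,n}$ is infinitely
divisible if and only if $\alpha\le\alpha_{k,n}$. With $q_*$, $\omega_*$ and
$s_*$ as in Lemma~\ref{lem:P},
$$k(\alpha_{k,n}-1)=q_*+\frac{\kappa_k+o(1)}{\log^2n},\qquad
\kappa_k=\frac{\omega_*^2}{s_*}
\Big(\frac{\pi^2}{12}-\frac{(k-1)(q_*-k-1)}{2k^2(q_*-1)}\Big)>0 .$$
In particular, for fixed $\alpha$, the variable $M_{k,n}$ is eventually
infinitely divisible if $k(\alpha-1)\le q_*$, and eventually not infinitely
divisible otherwise.
\end{theorem}

\pf We first define the threshold. Let $\Lambda_n(q,\zeta)$ be the value of
$z^{q+1}L(z)$ at $z=\zeta/\log n$. By Lemma~\ref{lem:low},
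$\Lambda_n\to\Gamma(q+1,\zeta)$ uniformly near $(q_*,i\omega_*)$.

The derivatives in $q$ converge too. To see this, write $M=F^{-1}(W^{1/N})$
with $W$ uniform. We have
$$\partial_\alpha F(x)=\int_0^x\Big(\log t-\frac{\Gamma'(\alpha)}{\Gamma(\alpha)}\Big)f(t)\,dt
=-\int_x^\infty\Big(\log t-\frac{\Gamma'(\alpha)}{\Gamma(\alpha)}\Big)f(t)\,dt .$$
Using the first form for $x\le1$ and the second for $x\ge1$, we get
$|\partial_\alpha M|\le C\log(2+M)$. Now differentiate \eqref{prod} in
$\alpha$. By \eqref{gumbel}, every exponential moment of $M/\log n$ is bounded
for large $n$. So the dependence through $M$ contributes
$$-E\big[z^{q+1}e^{-zM}a(M)\,\partial_\alpha M\big]=O(\log\log n/\log n).$$
In the remaining term, $zM\to\zeta$ and $zT_j\to0$. By uniform integrability,
it converges uniformly to $\partial_\alpha E[e^{-\zeta}(\zeta+T_0)^q]$, as
required.

By the implicit function theorem, the zero $\zeta_n(q)$ of $\Lambda_n$ near
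$i\omega_*$ converges to $\zeta(q)$ in $C^1$, on a fixed interval around $q_*$.
Since $s_*>0$, we may take the interval so that, for large $n$, $\Re\zeta_n$ is
strictly increasing on it. It then vanishes at a single point $q_n$, and
$q_n\to q_*$. Put $\alpha_{k,n}=1+q_n/k$.

Suppose that the equivalence fails along a sequence $n\to\infty$. By
Theorem~\ref{thm:ggc}, we may assume that $q\ge0$ and
$q\to\bar q\in[0,\infty]$. We apply Lemmas~\ref{lem:P}, \ref{lem:high}
and~\ref{lem:low}, with Hurwitz's theorem. If $\bar q<q_*$, then $L$ has no
zero in $\Re z>0$. If $q_*<\bar q<\infty$, it has one. If $\bar q=q_*$, it has
one exactly when $\Re\zeta_n(q)>0$, that is, when $q>q_n$. In all three cases,
Proposition~\ref{prop:zero} gives a contradiction.

Now let $\bar q=\infty$, so that $M_{k,n}$ is infinitely divisible along the
sequence. Let $N(1-F(d))=1$. The central limit theorem gives
$(d-p)/\sqrt p\to\infty$. For $x>p$, integration by parts gives
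$$1-\frac px\le\frac{f(x)}{1-F(x)}\le\Big(1-\frac px\Big)\Big(1+\frac p{(x-p)^2}\Big).$$
Put $x=d(1+t/\sqrt q)$. Locally uniformly in $t$, we have $x\sim d$ and
$x-p\sim d-p$, so $f(x)/(1-F(x))\sim1-p/d$. Hence, for $t\ne0$,
$$\log\big(N(1-F(x))\big)\sim-t(d-p)/\sqrt q,\qquad
F(x)^N\to\mathbf 1_{\{t>0\}} .$$
Since $a(x)=x^q\big((1-F(x))/f(x)\big)^{k-1}$, it follows that
$$\frac{e^{-qx/d}a(x)F(x)^N}{e^{-q}a(d)}\to e^{-t^2/2}\mathbf 1_{\{t>0\}} .$$
The left side is log-concave in $t$, so the convergence also holds in $L^1$. Up
to normalization, it is the density of an affine image of an exponential tilt
of $M_{k,n}$. These operations and weak limits preserve infinite divisibility.
But the half-normal law is not infinitely divisible, since a non-Gaussian
infinitely divisible law cannot have Gaussian tails
\citep[Theorem 26.1]{sato}. This contradiction proves the equivalence.

Finally we estimate $q_n-q_*$. Take $q=q_n$, and let $z$ be the corresponding
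purely imaginary zero of $L$. Expanding $P_p(x)=x^pE(1+T_0/x)^p$ gives, on
$S_{\pi/6}$,
$$a(x)=(x+b_1)^q+b_2(x+b_1)^{q-2}+O\big((1+|x|)^{q-3}\big),$$
where $b_1=(k-1)/k$ and $b_2=(k-1)q(q-k-1)/(2k^2)$. Integrate $e^{-zx}a(x)$
along the ray $x=M+t/z$, $t>0$, and take expectations. Since $L(z)=0$, we get
$$E\big[\Gamma\big(q+1,z(M+b_1)\big)+b_2z^2\,\Gamma\big(q-1,z(M+b_1)\big)\big]
=O(\mu^{-3}).$$
Put $\zeta=z(\mu+b_1)$, which is purely imaginary and tends to $i\omega_*$.
Taylor expansion in $\Delta$ and \eqref{gumbel} give
$$\Gamma(q+1,\zeta)+\frac{\zeta^2}{\mu^2}
\Big[\frac{\pi^2}{12}\,\partial_\zeta^2\Gamma(q+1,\zeta)+b_2\Gamma(q-1,\zeta)\Big]
=o(\mu^{-2}).$$
Write $\Gamma_1=\partial_\zeta\Gamma(q+1,\zeta)=-\zeta^qe^{-\zeta}$. Then
$\partial_\zeta^2\Gamma(q+1,\zeta)=(q/\zeta-1)\Gamma_1$. At a zero of
$\Gamma(q+1,\cdot)$, the recurrence in $q$ gives
$\Gamma(q-1,\zeta)=(1/q+1/\zeta)\Gamma_1/(q-1)$. Therefore
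$$\zeta(q_n)-\zeta=\frac1{\mu^2}\Big[\frac{\pi^2}{12}(q\zeta-\zeta^2)
+\frac{b_2}{q-1}\Big(\frac{\zeta^2}q+\zeta\Big)+o(1)\Big].$$
The real part of the left side is $(s_*+o(1))(q_n-q_*)$, and that of the right
side is $(s_*\kappa_k+o(1))/\log^2n$. Lastly, $\kappa_k>0$ because
$(k-1)/(2k^2)\le1/8<\pi^2/12$. \qed

\section{Ranked coordinates of exchangeable Dirichlet vectors}
\label{sec:dir}

Let $\widetilde M_{k,n}$ be the $k$-th largest of the first $n$ coordinates of
a Dirichlet$(\alpha,\ldots,\alpha;\beta)$ vector. We allow $\beta=0$, in which
case these coordinates sum to $1$. Put $\tau=n\alpha+\beta$. By the gamma
representation, $M_{k,n}$ is distributed as the product of
$\widetilde M_{k,n}$ and an independent Gamma$(\tau,1)$ variable. Thus
\begin{equation}\label{stieltjes}
E\big(1+s\widetilde M_{k,n}\big)^{-\tau}=Ee^{-sM_{k,n}},\qquad s\ge0 .
\end{equation}

Call $W$ a Dirichlet mean of order $\tau$ if it is distributed as
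$\int y\,\mathcal D(dy)$, where $\mathcal D$ is a Dirichlet process on
$[0,\infty)$ whose parameter measure $\lambda$ has total mass $\tau$ and
integrates $\log(1+y)$. The law of $W$ is characterized by the identity of
\citet{cifarelli},
\begin{equation}\label{cr}
E(1+sW)^{-\tau}=\exp\Big(-\int\log(1+sy)\,\lambda(dy)\Big),\qquad s\ge0 .
\end{equation}
See \citet{james} for the resulting correspondence with the GGC class. For
$\alpha=1$ and $\beta=0$, \eqref{renyi} gives the classical expression of a
ranked uniform spacing as a linear combination of unranked spacings. The next
theorem shows how far this extends.

\begin{theorem}
Assume that $n\ge2$, $1\le k\le n$ and $\beta\ge0$. Then $\widetilde M_{k,n}$
is a Dirichlet mean of order $n\alpha+\beta$ if and only if $\alpha\le1$.
\end{theorem}

\pf If it is such a mean, then \eqref{stieltjes} and \eqref{cr} show that
$M_{k,n}$ is a GGC. So $\alpha\le1$, by Theorem~\ref{thm:ggc}.

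Conversely, let $\alpha\le1$, and let $U$ be the Thorin measure of $M_{k,n}$.
Let $\lambda$ be the image of $U$ under $t\mapsto1/t$, together with an atom of
mass $(k-1)\alpha+\beta$ at $0$. Then $\lambda$ has total mass $\tau$, and
\eqref{stieltjes} becomes \eqref{cr}. \qed

We end with the regime $n\alpha_n\to\theta\in(0,\infty)$ and
$\beta_n\to\beta\in[0,\infty)$. \citet[Theorems 2.6 and 3.1]{bdm} showed that
$M_n$ and $\widetilde M_{1,n}$ then converge in distribution to $F_\theta$ and
to a law $H$, respectively. The product of independent variables with laws $H$
and Gamma$(\theta+\beta,1)$ has law $F_\theta$. For $\beta=0$, $H$ is the law
of the largest Poisson--Dirichlet$(\theta)$ component \citep{kingman}.

\begin{theorem}
For all $\theta>0$ and $\beta\ge0$, the law $F_\theta$ is a GGC with drift $0$
and Thorin mass $\theta$, and $H$ is the law of a Dirichlet mean of order
$\theta+\beta$.
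\end{theorem}

\pf Since $\alpha_n\to0$, Theorem~\ref{thm:ggc} and closure under weak limits
show that $F_\theta$ is a GGC. We have
$F_\theta(x)\sim e^{\gamma\theta}x^\theta$ as $x\downarrow0$, so its Laplace
transform is asymptotic to $Cs^{-\theta}$. This gives the drift and the mass.
Now \eqref{cr} holds for $H$ with $\tau=\theta+\beta$, where $\lambda$ is the
image of the Thorin measure under $t\mapsto1/t$, together with an atom of mass
$\beta$ at $0$. \qed

\begin{thebibliography}{20}

\bibitem[Behme and Bondesson(2017)]{behme}
A.~Behme and L.~Bondesson.
\newblock A class of scale mixtures of Gamma$(k)$-distributions that are
generalized gamma convolutions.
\newblock \emph{Bernoulli}, 23(1):773--787, 2017. arXiv:1507.04017.

\bibitem[Bondesson(1992)]{bondesson}
L.~Bondesson.
\newblock \emph{Generalized Gamma Convolutions and Related Classes of
Distributions and Densities}.
\newblock Lecture Notes in Statistics 76. Springer, New York, 1992.

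\bibitem[Bosch and Simon(2013)]{bosch}
P.~Bosch and T.~Simon.
\newblock On the self-decomposability of the Fr\'echet distribution.
\newblock arXiv:1302.3097, 2013.

\bibitem[Bose et~al.(2008)]{bdm}
A.~Bose, A.~Dasgupta, and K.~Maulik.
\newblock Maxima of Dirichlet and triangular arrays of gamma variables.
\newblock arXiv:0803.3518, 2008.

\bibitem[Cifarelli and Regazzini(1990)]{cifarelli}
D.~M. Cifarelli and E.~Regazzini.
\newblock Distribution functions of means of a Dirichlet process.
\newblock \emph{Ann. Statist.}, 18:429--442, 1990.

\bibitem[Gasull et~al.(2013)]{gasull}
A.~Gasull, J.~A. L\'opez-Salcedo, and F.~Utzet.
\newblock Maxima of Weibull-like distributions and the Lambert W function.
\newblock arXiv:1308.5534, 2013.

\bibitem[Holst(1986)]{holst}
L.~Holst.
\newblock On birthday, collectors', occupancy and other classical urn problems.
\newblock \emph{Internat. Statist. Rev.}, 54:15--27, 1986.

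\bibitem[James et~al.(2008)]{james}
L.~F. James, B.~Roynette, and M.~Yor.
\newblock Generalized gamma convolutions, Dirichlet means, Thorin measures,
with explicit examples.
\newblock \emph{Probab. Surveys}, 5:346--415, 2008.

\bibitem[Kingman(1975)]{kingman}
J.~F.~C. Kingman.
\newblock Random discrete distributions.
\newblock \emph{J. Roy. Statist. Soc. Ser. B}, 37:1--22, 1975.

\bibitem[Miller and Mocanu(2000)]{miller}
S.~S. Miller and P.~T. Mocanu.
\newblock \emph{Differential Subordinations: Theory and Applications}.
\newblock Marcel Dekker, New York, 2000.

\bibitem[Olver(1974)]{olver}
F.~W.~J. Olver.
\newblock \emph{Asymptotics and Special Functions}.
\newblock Academic Press, New York, 1974.

\bibitem[P\'olya(1949)]{polya}
G.~P\'olya.
\newblock Remarks on characteristic functions.
\newblock In \emph{Proc. Berkeley Symp. Math. Statist. Probab.}, pages
115--123. University of California Press, 1949.

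\bibitem[R\'enyi(1953)]{renyi}
A.~R\'enyi.
\newblock On the theory of order statistics.
\newblock \emph{Acta Math. Acad. Sci. Hungar.}, 4:191--231, 1953.

\bibitem[Sato(1999)]{sato}
K.~Sato.
\newblock \emph{L\'evy Processes and Infinitely Divisible Distributions}.
\newblock Cambridge University Press, Cambridge, 1999.

\end{thebibliography}
\end{document}
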